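\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\SIR}{\mathit{SIR}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{How Many Time Slots Does Rate Control Need?\\ Tight Bounds for Wireless Networks in Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The capacity of a wireless network is defined through fractional schedules, which may cut time into as many pieces as there are links. This leaves a basic question open:
\emph{How many time slots, or static channels, does a network with power and rate control need in order to come within a constant factor of its capacity?}

We answer it for $n$ links in the interference-limited physical model. The nodes lie in a doubling metric whose dimension is smaller than the path loss exponent, and rates follow Shannon's formula, also at low signal-to-interference ratios, up to a maximum rate $\rho\ge1$. If a fractional schedule serves given demands in time $T$, and $\tau=\rho T$, then a deterministic polynomial-time algorithm serves them in $O(\tau+(1+\sqrt{\tau})\log n)$ slots. This is tight in the worst case for all $0<\tau\le n$, already on the line.

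For constant $\rho$, it follows that $\Theta(\log^2 n)$ slots or channels are necessary and sufficient to guarantee a constant fraction of every point of the capacity region. The general bounds previously known to us are linear in $n$.
\end{abstract}

\section{Introduction}

Wireless links can share the medium in two ways. They can take turns, or they can transmit together, with powers and data rates chosen so that they tolerate one another. The \emph{capacity region} combines the two without restriction: time may be cut into any number of pieces, each with its own powers and rates. Halld\'orsson and Tonoyan~\cite{HT17} showed that in the \emph{physical model} this region can be approximated, rate control included, within a factor doubly logarithmic in the diversity of link lengths and rates.

Their schedules with rate control are fractional, like the definition itself. A network, however, runs a frame with a limited number of slots, or splits its band into a limited number of channels, and the length of the frame determines how long data must wait. Carath\'eodory's theorem bounds the number of pieces only by about $n$, the number of links. No better order is possible if, as in~\cite{HT17,Kes12}, a link carries data only when its signal-to-interference ratio (SIR) is at least $1$. Under that assumption $n$ copies of one link need $n/2$ slots, however small their demands are.

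Shannon's formula has no such threshold. At low SIR the rate is proportional to the SIR, so the $n$ copies can share a single slot. Turn-taking is still needed, because no choice of powers helps two links when the sender of one is very close to the receiver of the other. We determine how much of it is needed. For bounded rates, the answer is $\Theta(\log^2 n)$ slots, whatever the placement of the nodes and the traffic.

As in~\cite{HT17}, we assume that the network is interference-limited and lies in a \emph{fading metric}, i.e., a doubling metric whose dimension is smaller than the path loss exponent. Data is arbitrarily divisible. The rate is linear in the SIR when the latter is small, and never exceeds a maximum $\rho\ge 1$. For any fixed set of modulations, $\rho$ is a constant.

\subparagraph*{Our Results}
Under these assumptions we prove the following.
\begin{itemize}
\item Demands of fractional length $T$ can be served in $O(\tau+(1+\sqrt\tau)\log n)$ slots, where $\tau=\rho T$. The algorithm is deterministic and polynomial, and it does not reroute any traffic (Thm.~\ref{T:upper}).
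\item For all $\rho$ and all $0<\tau\le n$, some instance on the line needs this many slots (Thm.~\ref{T:lower}).
\item The fraction of the capacity region that $K$ slots or channels can guarantee is $\Theta(\rho^{-1}\min\{1,K/\log^2n\})$ when $C\log n\le K\le cn$, and zero when $K\le c\log n$, for suitable constants $c,C$ (Thm.~\ref{T:frames}).
\item For single-hop fluid traffic at a fraction $\gamma\le c/\rho$ of capacity, the optimal worst-case delay is $\Theta(\log n+\rho\gamma\log^2n)$ (Thm.~\ref{T:delay}).
\item Joint routing, scheduling, power and rate control has an $O(\rho)$-approximation whose frame has $O(\log^2n)$ slots (Thm.~\ref{T:routing}).
\end{itemize}
For constant $\rho$ the last ratio is a constant, whereas the ratios in~\cite{HT15,HT17} grow with the length diversity. For large $\rho$ the ratio of~\cite{HT17} can be the smaller one, but by the third item every short schedule must pay the factor $\rho$ in the worst case. Unlike those of~\cite{HT17}, our power assignments are not oblivious. The constants in our upper bounds are large.

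\subparagraph*{Related work}
Let $\Delta$ denote the diversity of link lengths and rates. Halld\'orsson and Tonoyan approximated the physical model by conflict graphs, losing $O(\log^*\Delta)$ with uniform thresholds~\cite{HT15} and $O(\log\log\Delta)$ with general ones~\cite{HT17}; see~\cite{HT18} for a joint treatment. Kesselheim gave constant-factor approximations for unweighted link selection with power control~\cite{Kes11,Kes12}, and an $O(\log^2n)$-approximation for the number of slots with flexible rates that vanish below SIR $1$~\cite{Kes12}. He also showed that greedy and ALOHA-like algorithms cannot exploit lower SIR values.

The number of sub-bands needed to attain the capacity region exactly has been bounded through Carath\'eodory's theorem in several models, always linearly in the size of the network~\cite{EPT07,ZP11,ZGH15}. Xi and Yeh~\cite{XY07} showed that logarithmically many sub-bands satisfy the half-duplex constraints alone. The tradeoff between throughput and delay is known for random networks~\cite{EMPS06}, while for general interference it is computationally hard to combine high throughput with low delay~\cite{STT11}.

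We borrow several tools. Lemma~\ref{L:power} is Kesselheim's power assignment and analysis~\cite{Kes11,Kes12}, adapted to low SIR. Our measures of interference are close to that of~\cite{HT15}, and our coloring step uses the observation made there that a separation polylogarithmic in the length ratio suffices. The clusters are built like the hierarchical covers of Lang and Schlichenmaier~\cite{LS05}. The packets form a sort-and-tile partition, as used in range searching~\cite{LLE97}. Centroids and heavy children are standard. The lower bound starts from the obstruction in the tree orientation problem, where one orientation may satisfy only an $O(1/\log n)$ fraction of a set of directed paths~\cite{Elb11}. That obstruction accounts for one logarithm, and Lemma~\ref{L:width} supplies the second.

\subparagraph*{Paper Organization}
Sec.~\ref{S:method} outlines the method and Sec.~\ref{S:model} defines the model. Sec.~\ref{S:core} proves the upper bound and then its optimality. Sec.~\ref{S:applications} derives the consequences for channels, delay and routing. Five technical lemmas are proved in the appendix.

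\section{Scheduling Method}\label{S:method}

Suppose that $\rho$ is constant and that the fractional length is about $g^2$, where $1\le g\le\log n$. We aim for $O(g\log n)$ slots. The nodes are made the leaves of a tree of nested clusters, so that each link becomes a path. The construction then has three steps.

\textbf{Relaxation.} We keep two kinds of necessary conditions. The first bounds the total demand of the long links that enter or leave a cluster. The second concerns nearby links whose lengths differ by at most a factor $(\log\log n)^{O(1)}$. These have so few essentially different positions that all their compatible combinations can be listed. This is how we avoid the non-constant loss of the conflict graphs.

\textbf{Merging.} Long links that leave the same cluster can share a slot at reduced rates. Such a \emph{bundle} has demand $O(g^2)$. We cut it like a $g\times g$ grid, by sender and by receiver, into \emph{packets} of about unit demand. A small cluster is then touched by only $O(g)$ more packets of the bundle than its demand justifies. We arrange that each cluster is touched by $O(\log n)$ bundles, for a total of $O(g^2+g\log n)$.

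\textbf{Coloring.} Packets are combined into \emph{parcels}, which occupy subtrees. A first-fit coloring of the parcels uses $O(g\log n)$ colors, and each color can be served in $O(1)$ slots.

\section{Model}\label{S:model}

We are given a set $L$ of at most $n$ links, $n\ge2$. Link $i$ has a sender $s_i$ and a receiver $r_i$, called its \emph{nodes}, in a metric space with distance $d$. We write $d_{ij}=d(s_i,r_j)$, and $l_i=d_{ii}>0$ is the \emph{length} of $i$. The smallest distance between a node of $i$ and a node of $j$ is $d(i,j)$. Logarithms are base $2$.

A \emph{power assignment} gives each link a power $P_i\ge0$, and
\[
\SIR_i(P)=\frac{P_i/l_i^\alpha}{\sum_{j\ne i}P_j/d_{ji}^\alpha},
\]
where $\alpha$ is the path loss exponent. A link with zero power has SIR $0$ and causes no interference. Positive power at distance $0$ causes infinite interference. When we speak of \emph{noise} $\nu$, it is added to the denominator.

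\textbf{Rates.} In one unit of time, a link with SIR $x$ delivers $u(x)$ units of data. The function $u$ is non-decreasing on $[0,\infty]$, attains its maximum $\rho\ge1$ at a finite argument, and satisfies
\begin{equation}\label{E:rate}
\min\{x,1\}\le u(x)\le 2x .
\end{equation}
The main example is $u(x)=\min\{\log(1+x),\rho\}$.

\textbf{Schedules.} Let $b\in\mathbb{R}_+^L$ be a vector of \emph{demands}. A \emph{fractional schedule} is a finite list of power assignments $P^k$ with durations $t_k\ge0$. It \emph{serves} $b$ if $\sum_k t_k\,u(\SIR_i(P^k))\ge b_i$ for all $i$. We let $T(b)$ be the infimum of $\sum_kt_k$ over such schedules, and call $\cR=\{b:T(b)\le1\}$ the \emph{capacity region}. A \emph{slot} is a power assignment of duration $1$, and $K(b)$ is the least number of slots that serve $b$.

\textbf{Metrics.} We assume that there are constants $m<\alpha$ and $C_m$ such that, for $0<\epsilon\le1$, a ball of radius $r$ contains at most $C_m\epsilon^{-m}$ points at mutual distance at least $\epsilon r$. In the plane this means $\alpha>2$. Hidden constants depend only on $\alpha$, $m$ and $C_m$. Running times count operations on real numbers, including powers and logarithms, at unit cost.

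\section{Short Schedules in the Physical Model}\label{S:core}

Let
\[
\Phi(\tau)=\tau+(1+\sqrt\tau)\log n .
\]

\begin{theorem}\label{T:upper}
In the model of Sec.~\ref{S:model}, every demand vector $b$ satisfies $K(b)=O(\Phi(\rho T(b)))$. Such a schedule can be computed in deterministic polynomial time, as a list of $O(\log^2n)$ power assignments with multiplicities. For any $\nu>0$, it can be made to serve $b$ under noise $\nu$, with all powers at most $\nu\max_i l_i^\alpha$.
\end{theorem}

Thus noise and a limit on the power of each link cost nothing more, provided that every link alone can reach signal-to-noise ratio $1$. In that setting the theorem also covers Shannon's formula without a cap, with $\rho$ the largest rate of a link transmitting alone.

Since $n$ is only an upper bound on $|L|$, we may assume in the proof that it exceeds any given constant.

\subparagraph*{Bundles, Sparse Sets and Good Sets}
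For links $i,j$, let
\[
w(i,j)=\left(\frac{l_i}{l_i+d(i,j)}\right)^{\alpha}\quad\text{and}\quad \omega(i,j)=w(i,j)\,w(j,i).
\]

\begin{definition}
A set of links is a \emph{bundle} if its senders, or its receivers, form a set of diameter at most half the length of its shortest link.
A set $S$ is \emph{sparse} if $\sum_{i\in S\setminus\{j\}}\omega(i,j)\le16^{-\alpha}$ for all $j\in S$.
A set $A$ with weights $y_i>0$ is \emph{$M$-good} if
\begin{itemize}
\item[(G1)] $d_{ij}\ge\min\{l_i,l_j\}/2$ for all $i,j\in A$, and
\item[(G2)] $\sum_{i\in A:\,l_i\le l_j}y_i\,w(i,j)\le M$ for all $j\in A$.
\end{itemize}
\end{definition}

\begin{lemma}\label{L:bundle}
(a) Links $i,j$ of a bundle satisfy $d(i,j)\le\min\{l_i,l_j\}/2\le d_{ij}$.
(b) For $\lambda\ge1$, a set of links of length at least $r$, each with a node in a given ball of radius $\lambda r$, can be split into $O(\lambda^m)$ bundles.
\end{lemma}
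\begin{proof}
(a) The first inequality holds by definition. The triangle inequality gives $d_{ij}\ge l_j/2$ if the senders are close, and $d_{ij}\ge l_i/2$ if the receivers are.
(b) A maximal $r/4$-separated subset of the nodes in the ball partitions them into $O(\lambda^m)$ sets of diameter at most $r/2$. Each set gives two bundles.
\end{proof}

By (a), $w(i,j)\ge(2/3)^\alpha$ within a bundle. Hence a sparse set contains at most one link of any bundle, and a bundle inside an $M$-good set has weight at most $(3/2)^\alpha M$.

The next four lemmas are proved in Appendix~\ref{A:interference}. The first is a packing bound. The second says that sparse sets can imitate any fractional schedule. The last two say that good sets are cheap to serve.

\begin{lemma}\label{L:packing}
Let $A$ be a set of links with weights $y_i\ge 0$, in which every bundle has weight at most $M$. For every link $j$, $r>0$ and $\lambda\ge1$,
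\[
\sum_{i\in A:\ l_i\ge r,\ d(i,j)\le r}y_i=O(M)
\quad\text{and}\quad
\sum_{i\in A:\ l_i\ge r,\ d(i,j)\ge\lambda r}y_i\left(\frac{r}{d(i,j)}\right)^{\alpha}=O(M\lambda^{m-\alpha}).
\]
\end{lemma}

\begin{lemma}\label{L:sparse}
If a fractional schedule of length $T$ serves $b$, then there are weights $z_S\ge0$ on the sparse sets such that $\sum_Sz_S=O(\rho T)$ and $\sum_{S\ni i}z_S\ge b_i$ for all $i$.
\end{lemma}

\begin{lemma}\label{L:power}
Let links $1,\dots,N$ satisfy (G1) and be numbered by non-increasing length. Let $Y\ge1$, $0<y_i\le Y$ and $\epsilon_0=12^{-\alpha}/16$. Suppose that $\sum_{i>j}y_iw(i,j)\le\epsilon_0/Y$ for all $j$. Then for any $\nu>0$ the powers
\[
P_i=2y_il_i^\alpha\Big(\nu+\sum_{j<i}P_j/d_{ji}^\alpha\Big)
\]
give each link $i$ an SIR of at least $y_i$, even under noise $\nu$.
\end{lemma}

\begin{lemma}\label{L:good}
If $A$ is $O(1)$-good with weights $y$, then $O(1)$ slots with one power assignment deliver $y_i$ on each $i\in A$. This holds under noise $\nu>0$ with powers at most $\nu\max_il_i^\alpha$.
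\end{lemma}

\subparagraph*{The Cluster Tree}
Let $q_3$, then $q_2$, then $q_1$ be the least powers of two such that
\begin{equation}\label{E:q}
8^{\alpha q_3}\ge n^2,\qquad 8^{(\alpha-m)q_2}\ge q_3,\qquad 8^{(\alpha-m)q_1}\ge q_2 .
\end{equation}
They are of order $\log n$, $\log\log n$ and $\log\log\log n$, respectively, so $4\le q_1<q_2<q_3$ for large $n$.

Each link $i$ gets four \emph{levels}. We let $t_i^0$ be the least multiple of $4$ with $8^{t_i^0}\ge l_i$, and for $a=1,2,3$ we put
\[
k_i^a=\lceil t_i^0/q_a\rceil,\qquad t_i^a=q_a(k_i^a+1)+a .
\]
Then
\begin{equation}\label{E:levels}
8^{t_i^0-4}<l_i\le8^{t_i^0}\quad\text{and}\quad q_a<t_i^a-t_i^0<2q_a\quad(a=1,2,3),
\end{equation}
so $t_i^0<t_i^1<t_i^2<t_i^3$. All levels are non-decreasing functions of $l_i$. Since $q_1$ divides $q_2$ and $q_3$, the levels $t_i^2$ and $t_i^3$ are also non-decreasing functions of $t_i^1$. The following lemma is proved in Appendix~\ref{A:clusters}.

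\begin{lemma}\label{L:clusters}
In polynomial time, $L$ can be split into $O(1)$ classes with the following structure. Each link $i$ has sets of nodes $C_i^0,\dots,C_i^3$, called \emph{clusters}, where $C_i^a$ has level $t_i^a$. Within each class:
\begin{itemize}
\item[(C1)] A cluster of level $t$ lies in a ball of radius $4\cdot8^t$. Clusters of the same level are equal or disjoint, and a cluster that meets one of higher level is contained in it.
\item[(C2)] $C_i^a$ contains every node within distance $8^{t_i^a}$ of $s_i$ or $r_i$.
\item[(C3)] If $a\ge1$ and $t_i^a<t_j^a$, then $t_i^a<t_j^0$ and the diameter of $C_i^a$ is at most $l_j/100$.
\end{itemize}
\end{lemma}

The classes will be scheduled one after another, so we fix one of them. Clusters of different levels count as different even if they contain the same nodes.

Let $\cT$ be the tree whose leaves are the nodes and whose other vertices are the clusters $C_i^1,C_i^2,C_i^3$ and an artificial root. The parent of a vertex is the lowest of these clusters that contains it and has higher level, where leaves have level $-\infty$. If there is none, the parent is the root. The tree has $O(n)$ vertices. We write $|v|$ for the number of nodes in a vertex $v$. The clusters $C_i^1$ are called \emph{cells}, and $C_i^1$ \emph{owns} link $i$.

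By (C3), every vertex strictly below $C_j^1$ has diameter at most $l_j/100$. Hence $C_j^1$ is the top of the path in $\cT$ between $s_j$ and $r_j$, which we call the \emph{path of $j$}. Let $L(v)$ be the set of links whose path contains $v$ and which $v$ does not own. Each of them has a node in $v$ and is at least $100$ times longer than the diameter of $v$. So $L(v)$ is a union of two bundles.

Now consider a cell $c$. Its \emph{fine clusters} are the clusters $C_j^0$ of the links $j$ that it owns. They lie inside $c$. By (C1) and (C3), a child of $c$ that meets a fine cluster of $c$ is contained in it. For a fine cluster $U$ of level $t$, let $L(c,U)$ be the set of links $j$ owned by $c$ that have a node in $U$ and satisfy $t_j^0\ge t$. By Lemma~\ref{L:bundle}(b), $L(c,U)$ is a union of $O(1)$ bundles.

Let $\ell$ be the length of the shortest link owned by $c$. Take a maximal $\ell/32$-separated set of nodes of $c$, and assign each child of $c$ to a point of this set within distance $\ell/32$ of one of its nodes. The children assigned to one point form a \emph{zone}, of diameter at most $\ell/8$. The \emph{type} of a link owned by $c$ is the ordered pair of the zones of its sender and its receiver. The links of one type form a bundle.

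By (\ref{E:levels}) and (C1), the diameter of $c$ is at most $2^{O(q_1)}\ell$, so $c$ has $2^{O(q_1)}$ zones. It also has $2^{O(q_1)}$ fine clusters. Indeed, they occupy at most $q_1$ levels, and by (C1) and (C2), links with different fine clusters of level $t$ have senders more than $8^t\ge\ell$ apart. Let $Z=2^{O(q_1)}=(\log\log n)^{O(1)}$ bound both numbers. For large $n$,
\begin{equation}\label{E:Z}
Z^2\le\log n .
\end{equation}

Suppose that links $i',j'$ have the same types as $i,j$. Then $l_{i'}\le l_i+\ell/4\le\frac54l_i$, and
\[
l_i+d(i,j)\le l_{i'}+d(i',j')+\ell/2\le\tfrac32\,(l_{i'}+d(i',j')).
\]
So $w(i',j')\le2^\alpha w(i,j)$, and by symmetry
\begin{equation}\label{E:stable}
\omega(i',j')\le4^\alpha\,\omega(i,j).
\end{equation}
For types $\theta,\theta'$ that occur in $c$, let $\omega(\theta,\theta')$ be the minimum of $\omega(i,j)$ over links of these types. A set $X$ of such types is \emph{admissible} if $\sum_{\theta'\in X\setminus\{\theta\}}\omega(\theta,\theta')\le16^{-\alpha}$ for all $\theta\in X$. By (\ref{E:Z}), a cell has at most $2^{Z^2}\le n$ sets of types, so the admissible ones can be listed.

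\subparagraph*{Relaxation}
Nothing so far depends on the demands. We now define a linear relaxation of $T(b)$.

\begin{definition}
The \emph{load} of $b$ is the least $\tau$ such that, in every class:
\begin{itemize}
\item[(L1)] each set $L(v)$ and each set $L(c,U)$ has total demand at most $\tau$;
\item[(L2)] for each cell, there are weights $z_X\ge0$ on its admissible sets such that $\sum_Xz_X\le\tau$ and, for each type $\theta$, the sum $\sum_{X\ni\theta}z_X$ is at least the total demand of type $\theta$.
\end{itemize}
\end{definition}

These conditions form a linear system of polynomial size in $b$, $\tau$ and $z$. The load scales linearly with $b$. It is at least $\max_ib_i$, because $i\in L(s_i)$.

\begin{lemma}\label{L:load}
The load of $b$ is $O(\rho T(b))$.
\end{lemma}
\begin{proof}
Take the weights $z_S$ of Lemma~\ref{L:sparse}. A sparse set has at most one link in any bundle, so every bundle has demand at most $\sum_Sz_S$. This gives (L1). The links of a sparse set that are owned by a given cell have distinct types, and these types form an admissible set. Moving the weight $z_S$ to that set gives (L2).
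\end{proof}

\subparagraph*{Merging}
Until the proof of Thm.~\ref{T:upper}, assume that the load is at most $g^2$, where $1\le g\le\log n$. Replace each link $i$ by $\lceil b_i\rceil$ copies that share its demand equally. From now on ``link'' refers to these copies, so all demands lie in $(0,1]$. Their sum is at most $n\log^2n\le n^2$. Goodness always refers to the demands as weights.

Order the nodes by a depth-first traversal of $\cT$ that visits the children in each zone consecutively. Every vertex of $\cT$ and every zone is then an interval of nodes.

\begin{lemma}\label{L:packets}
A bundle of demand at most $g^2$ can be partitioned into \emph{packets}, each of demand less than $2$, with the following properties.
\begin{itemize}
\item[(a)] If the links of the bundle whose senders lie in a given interval have total demand $\delta$, then they meet $O(\delta+g)$ packets. The same holds for receivers.
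\item[(b)] If one cell owns the whole bundle, then all but $O(Zg)$ packets are \emph{regular}: their demand is at least $1$, and their links have a single type.
\end{itemize}
\end{lemma}
\begin{proof}
Scan the links in the order of their senders, and close a \emph{slab} whenever its demand reaches $g$. There are at most $g+1$ slabs, each of demand less than $g+1$. Scan each slab in the order of the receivers, and close a packet whenever its demand reaches $1$. A slab has at most $g+2$ packets.

(a) An interval of senders meets at most $\delta/g+2$ slabs. An interval of receivers that has demand $\delta'$ in a slab meets at most $\delta'+2$ packets of that slab. Both cases give $O(\delta+g)$.

(b) Fewer than $Z$ slabs have senders in two zones. In each other slab, fewer than $Z$ packets have receivers in two zones, and at most one packet has demand less than $1$.
\end{proof}

By Lemma~\ref{L:bundle}(a), every packet is $2$-good. To limit the number of bundles that touch a vertex, we use centroid decomposition in the following form.

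\begin{lemma}\label{L:pivots}
Consider a forest with non-negative vertex weights of total $N$, and a family of connected subgraphs. Each subgraph can be assigned one of its vertices as a \emph{pivot}, so that the subgraphs containing any vertex of weight $N'>0$ have at most $1+\log(N/N')$ different pivots.
\end{lemma}
\begin{proof}
In each tree, choose a vertex whose removal leaves components of at most half the weight of the tree. Make it the pivot of all subgraphs that contain it, and recurse on the components with the remaining subgraphs. A vertex of weight $N'$ takes part in at most $1+\log(N/N')$ rounds.
\end{proof}

A \emph{parcel} is an $O(1)$-good set of links whose paths together form a connected subgraph of $\cT$, called its \emph{span}.

\begin{lemma}\label{L:parcels}
The links of the class can be partitioned into parcels so that each vertex of $\cT$ lies in $O(g\log n)$ spans.
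\end{lemma}
\begin{proof}
In each cell $c$, mark one child with the largest number of nodes as \emph{heavy}. Every other child $W$ has $|W|\le|c|/2$. A link is \emph{heavy} if it has a node in the heavy child of its owner, and \emph{light} otherwise. We treat the two kinds separately.

\emph{Heavy links.} A heavy link whose path contains a vertex $v$ belongs either to $L(v)$, or to $L(W)$ for the heavy child $W$ of $v$. So these links form at most four bundles, each of demand at most $g^2$, and their total demand is at most $2g^2$.

Apply Lemma~\ref{L:pivots} to $\cT$, with unit weights, and to the paths of the heavy links. Split the links of each pivot into at most four bundles as above, and split these into packets. Each packet is a parcel, since all its paths contain the pivot.

Fix a vertex $v$. The heavy links through $v$ lie in $O(\log n)$ bundles. Let $B$ be one of them, with pivot $p$, and let $\delta_B$ be the demand of its links through $v$. If $p=v$, these are all the links of $B$. Otherwise, a link of $B$ passes through $v$ exactly when one of its nodes lies outside the component of $\cT-v$ that contains $p$. The nodes outside this component form at most two intervals. In both cases Lemma~\ref{L:packets}(a) shows that $O(\delta_B+g)$ packets of $B$ have $v$ in their span. The sum over $B$ is $O(g^2+g\log n)=O(g\log n)$.

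\emph{Light links: bundles.} Fix a cell $c$. Its fine clusters form a forest under inclusion, with ties decided by level. Weight each fine cluster by the number of nodes for which it is the lowest fine cluster of $c$ containing them. The total weight is at most $|c|$.

Represent a light link $j$ owned by $c$ by the fine clusters of level at most $t_j^0$ that contain $s_j$ or $r_j$. They form a connected subgraph with top $C_j^0$. Apply Lemma~\ref{L:pivots}. The links with pivot $U$ belong to $L(c,U)$, so we can split them into $O(1)$ bundles of demand at most $g^2$. This gives $O(Z)$ bundles for $c$, which we split into packets.

Let $W$ be a child of $c$. If a light link owned by $c$ has a node in $W$, then $W$ is not heavy, and the subgraph of the link contains the lowest fine cluster that contains $W$. That cluster has weight at least $|W|$. Since $|c|/|W|\ge2$, we conclude that
\begin{equation}\label{E:telescope}
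O(\log(|c|/|W|))\ \text{ bundles of $c$ have a node in $W$.}
\end{equation}

\emph{Light links: parcels.} Each of the $O(Z^2g)$ irregular packets of $c$ is a parcel by itself. Let $N_\theta$ be the number of regular packets of type $\theta$. It is at most the total demand of type $\theta$. By (L2), the linear program
\[
\min\sum_Xz_X\quad\text{subject to}\quad\sum_{X\ni\theta}z_X\ge N_\theta\ \text{ for all }\theta,\qquad z\ge0,
\]
over the admissible sets of $c$ has value at most $g^2$. A basic optimal solution has at most $Z^2$ non-zero entries. Rounding them up gives a list of at most $g^2+Z^2$ admissible sets, in which each type $\theta$ occurs at least $N_\theta$ times. Distribute the regular packets so that each set $X$ in the list receives at most one packet of each type in $X$, and no others.

We claim that the union $A$ of the packets received by one set is a parcel. All its paths contain $c$, so its span is connected. By (\ref{E:stable}), links $i,j$ from different packets have $\omega(i,j)\le4^{-\alpha}$, which forces $d(i,j)\ge\min\{l_i,l_j\}$. This gives (G1). It also shows that a bundle inside $A$ lies in one packet, and so has demand less than $2$.

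For (G2), fix $j\in A$ and consider the links $i\in A$ with $l_i\le l_j$. The packet of $j$ contributes less than $2$. Links of other packets with $d(i,j)\le l_j$ have $w(i,j)\le2^\alpha\omega(i,j)$. By (\ref{E:stable}) and admissibility, they contribute at most $2\cdot2^\alpha\cdot4^\alpha\cdot16^{-\alpha}$. Links with $d(i,j)>l_j$ and $2^{-k-1}l_j<l_i\le2^{-k}l_j$ contribute $O(2^{-k(\alpha-m)})$, by Lemma~\ref{L:packing} with $r=2^{-k-1}l_j$ and $\lambda=2^{k+1}$. Summing over $k\ge0$ proves the claim.

\emph{Light links: counting.} Fix a vertex $v$. If it is a cell, its own light links form $O(Z^2g+g^2)=O(g\log n)$ parcels, by (\ref{E:Z}). Any other light parcel with $v$ in its span belongs to a cell strictly above $v$, and contains a packet with a node in $v$.

A bundle $B$ of such a cell has $O(\delta_B+g)$ such packets, where $\delta_B$ is the demand of $B\cap L(v)$. By (L1), $\sum_B\delta_B\le g^2$. To count the bundles with $\delta_B>0$, sum (\ref{E:telescope}) over the cells $c$ strictly above $v$, with $W$ the child of $c$ on the way to $v$. The sum telescopes to $O(\log n)$. The total is again $O(g\log n)$.
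\end{proof}

\subparagraph*{Coloring}
Two parcels \emph{conflict} if the span of one contains $C_i^a$, for some link $i$ of the other and some $a\in\{1,2,3\}$.

\begin{lemma}\label{L:coloring}
The parcels of Lemma~\ref{L:parcels} can be colored with $O(g\log n)$ colors so that conflicting parcels get different colors. The union of the parcels of each color is $O(1)$-good.
\end{lemma}
\begin{proof}
The top vertex of the span of a parcel $\Pi$ is $C_{h}^1$ for some link $h\in\Pi$. Call $C_h^1,C_h^2,C_h^3$ the \emph{guards} of $\Pi$. We first show that for $i\in\Pi$ and $a\ge1$, the cluster $C_i^a$ either lies in the span of $\Pi$ or is a guard strictly above its top.

Both $C_i^a$ and $C_h^1$ lie on the way from $C_i^1$ to the root. If $t_i^a\le t_h^1$, then $C_i^a$ is in the span, by connectivity. Otherwise it is strictly above $C_h^1$. From $t_i^1\le t_h^1$ we get $t_i^a\le t_h^a$. Strict inequality would give $t_i^a<t_h^0<t_h^1$ by (C3). Hence $t_i^a=t_h^a$ and $C_i^a=C_h^a$.

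Color the parcels first-fit, by non-increasing level of their tops. Suppose that $\Pi'$ precedes $\Pi$ and conflicts with it. If their spans meet, then the span of $\Pi'$ contains the top of $\Pi$. If they do not, then the cluster that causes the conflict is a guard strictly above the top of one parcel, and lies in the span of the other. The latter parcel has the strictly higher top, so it is $\Pi'$. In both cases the span of $\Pi'$ contains a guard of $\Pi$. By Lemma~\ref{L:parcels}, there are $O(g\log n)$ such parcels $\Pi'$, which bounds the number of colors.

Let $A$ be the union of the parcels of one color. Take $i,j\in A$ from different parcels, with $l_i\le l_j$. If $a=1$, or if $a\in\{2,3\}$ and $t_i^a<t_j^a$, then $t_i^a\le t_j^1$. If $j$ had a node in $C_i^a$, its path would then contain $C_i^a$, causing a conflict. So in these cases (C2) and (\ref{E:levels}) give
\begin{equation}\label{E:separation}
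d(i,j)>8^{t_i^a}>8^{q_a}\cdot8^{t_i^0}\ge8^{q_a}\,l_i .
\end{equation}
With $a=1$ this proves (G1). It also shows that a bundle inside $A$ lies in one parcel, and so has demand $O(1)$.

For (G2), fix $j\in A$. Its own parcel contributes $O(1)$. The other links $i$ with $l_i\le l_j$ fall into three groups: group $1$ has $t_i^2=t_j^2$, group $2$ has $t_i^2<t_j^2$ and $t_i^3=t_j^3$, and group $3$ consists of the rest, which have $t_i^3<t_j^3$. Group $a$ satisfies (\ref{E:separation}) with that value of $a$.

In group $a\le2$, the level $t_i^0$ takes at most $q_{a+1}$ values. For each value $t$, Lemma~\ref{L:packing} with $r=8^{t-4}$ and $\lambda=8^{q_a}$ bounds the contribution by $O(8^{-(\alpha-m)q_a})$, which is $O(1/q_{a+1})$ by (\ref{E:q}). So these two groups contribute $O(1)$. In group $3$, we have $w(i,j)\le8^{-\alpha q_3}\le n^{-2}$, and the total demand is at most $n^2$.
\end{proof}

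\begin{proof}[Proof of Theorem~\ref{T:upper}]
Suppose that the load is at most $g^2$, with $1\le g\le\log n$. In each color of Lemma~\ref{L:coloring}, reunite the copies of each original link and add their demands. The set remains $O(1)$-good, so Lemma~\ref{L:good} serves it in $O(1)$ slots. There are $O(1)$ classes, and therefore
\begin{equation}\label{E:main}
\text{demands of load at most $g^2$ are served in $O(g\log n)$ slots.}
\end{equation}
Every step takes polynomial time.

Now compute the load $\tau$ of $b$. If $\tau\le\log^2n$, use (\ref{E:main}) with $g=\max\{1,\sqrt\tau\}$. Otherwise let $N=\lceil\tau/\log^2n\rceil$, serve $b/N$ with $g=\log n$, and repeat this schedule $N$ times. Either way we use $O(\Phi(\tau))$ slots, and $\tau=O(\rho T(b))$ by Lemma~\ref{L:load}.
\end{proof}

\subparagraph*{Optimality}
All terms of the bound are needed, and so is the factor $\rho$.

\begin{theorem}\label{T:lower}
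For every rate function $u$ as in Sec.~\ref{S:model}, every sufficiently large $n$ and every $0<\tau\le n$, there are at most $n$ links on the line and demands $b$ with $\rho T(b)\le\tau$ and $K(b)=\Omega(\Phi(\tau))$.
\end{theorem}

Let $H=\lfloor\frac12\log n\rfloor$, $D=\tau/3$ and $\eta=D/(4n^2)$. Fix $Y\ge1$ with $u(Y)=\rho$. Choose $R\ge12$ so large that
\begin{equation}\label{E:R}
\left(\frac{R}{R-2}\right)^\alpha\le2,\qquad nY\left(\frac4R\right)^\alpha\le\frac{\epsilon_0}{Y},\qquad\left(\frac{12}{R}\right)^\alpha<\eta^2 .
\end{equation}
Take a complete binary tree of height $H$. Identify the leaf with address $a_H\cdots a_1\in\{0,1\}^H$ with the unit interval that starts at $\sum_ka_kR^k$. Points of two leaves whose lowest common ancestor has height $k\ge1$ are at distance $R^k(1\pm\frac1{R-1})$.

For each vertex $v$ of height $k\ge1$, let $L_v$ contain one link from each leaf under the left child of $v$ to each leaf under its right child. The nodes may lie anywhere in the intervals of their leaves, so they can all be distinct. The $4^{k-1}$ links of $L_v$ share a demand of $D$ equally. There are fewer than $4^H\le n$ links in all. Each link follows a directed path in the tree, first up and then down. For fixed $u$ and $\tau\ge1$, the length diversity of the instance is $n^{O(\log n)}$.

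\begin{lemma}\label{L:fractional}
These demands satisfy $\rho T(b)\le\tau$.
\end{lemma}
\begin{proof}
The paths through any vertex have total demand at most $D+D(1+\frac12+\frac14+\cdots)=\tau$. Process the links by non-increasing height of their tops. An earlier path that meets the current one contains its top. So we can give each link a finite union of intervals in $[0,\tau]$, of measure equal to its demand, such that links active at the same time have vertex-disjoint paths.

Let $i,j$ be active together, with $l_i\le l_j$. Then $j$ has no node under the top of $i$, so $d(i,j)\ge Rl_i/4$. By (\ref{E:R}) and Lemma~\ref{L:power}, all active links can have SIR $Y$, and hence rate $\rho$. This schedule has length $\tau$ and serves $\rho b$.
\end{proof}

Now consider one slot, with arbitrary powers $P$. For $i,j\in L_v$, the values $d_{ji}^\alpha$ differ by a factor of at most $2$. Using $\min\{x,1\}\le2x/(1+x)$, each $i\in L_v$ with $P_i>0$ has $\min\{\SIR_i,1\}\le4P_i/\sum_{j\in L_v}P_j$. Thus
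\begin{equation}\label{E:budget}
\sum_{i\in L_v}\min\{\SIR_i,1\}\le4 .
\end{equation}

Call a link \emph{alive} if its SIR is at least $\eta$. Two alive links cannot use a tree edge in opposite directions. To see this, let $i$ go up and $j$ go down the edge above a vertex of height $k\ge0$. Then $d_{ij}\le2R^k$, both lengths are at least $R^{k+1}/2$, and $d_{ji}\le l_i+l_j+d_{ij}\le3\max\{l_i,l_j\}$. If both links were alive, we would get
\[
\eta^2\le\SIR_i\cdot\SIR_j\le\left(\frac{d_{ij}d_{ji}}{l_il_j}\right)^\alpha\le\left(\frac{12}R\right)^\alpha,
\]
contrary to (\ref{E:R}).

Let $x_v$ be the fraction of the leaves under the left child of $v$ that hold the sender of an alive link of $L_v$. Define $y_v$ likewise for the right child and the receivers. We call $e_v=\max\{x_v,y_v\}$ the \emph{width} of $v$ in the slot. At most an $e_v^2$ fraction of $L_v$ is alive. Let $\mu(v)$ be the fraction of all leaves that lie under $v$, so that $\mu$ sums to $1$ on each level. The next lemma says that a slot cannot be wide on many levels at once. Its sums range over the internal vertices of all levels.

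\begin{lemma}\label{L:width}
In every slot and for every $\zeta>0$,
\[
\sum_{v:\,e_v>\zeta}\mu(v)\le\frac8\zeta\qquad\text{and}\qquad\sum_{v:\,e_v\le\zeta}\mu(v)\,e_v^2\le16\zeta .
\]
\end{lemma}
\begin{proof}
Consider the forest of the edges that some alive link uses upwards. Let $\Gamma$ be one of its components, and let $m_\Gamma$ be the fraction of all leaves that belong to $\Gamma$. Let $F$ be the set of vertices $v\in\Gamma$ with $x_v>\zeta$, and let $F^*$ consist of those with no proper ancestor in $F$.

For $v\in F$, the leaves counted by $x_v$ belong to $\Gamma$, and they make up more than a $\zeta\mu(v)/2$ fraction of all leaves. The vertices of $F^*$ have disjoint subtrees, so $\sum_{v\in F^*}\mu(v)\le2m_\Gamma/\zeta$.

The edge from $v\in F$ to its right child is used downwards, and hence not upwards. So $\Gamma$ does not enter the right subtree of $v$. It follows that the right subtrees of the vertices of $F$ are pairwise disjoint. They all lie under $F^*$, so
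\[
\sum_{v\in F}\mu(v)/2\le\sum_{v\in F^*}\mu(v)\le2m_\Gamma/\zeta .
\]
Summing over $\Gamma$ gives $\sum_{x_v>\zeta}\mu(v)\le4/\zeta$. The same holds for $y_v$, with up and down, and left and right, exchanged. This proves the first bound. By the first bound, the second sum is at most $\int_0^\zeta2s\cdot(8/s)\,ds=16\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
By Lemma~\ref{L:fractional}, it remains to bound $K(b)$. Let $K$ slots serve $b$. We may assume $K\le n$, since $\Phi(\tau)=O(n)$. Each link has demand at least $D/n$. By (\ref{E:rate}), it receives at most $2\eta K\le D/(2n)$ from the slots in which it is not alive.

Fix $\zeta\ge0$ and a vertex $v$ of height $k\ge 1$. Call a slot \emph{wide} if $e_v>\zeta$ in it. Let $N_v$ be the number of wide slots, and let $E_v$ be the sum of $e_v^2$ over the other slots. By (\ref{E:budget}), at most $4K$ links of $L_v$ ever have SIR above $1$. At most an $E_v$ fraction of $L_v$ is ever alive in a slot that is not wide. Each remaining link receives at least half of its demand in wide slots. By (\ref{E:rate}) and (\ref{E:budget}), these links together receive at most $8$ per slot. Therefore
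\begin{equation}\label{E:cover}
1\le\frac{16K}{4^k}+E_v+\frac{16N_v}{D}.
\end{equation}

Suppose first that $\tau\ge H^2$, so that $\Phi(\tau)=O(\tau)$. Apply (\ref{E:cover}) to the root with $\zeta=0$. It gives $1\le64K/n+48K/\tau$, and so $K\ge\tau/112$.

Now let $\tau<H^2$, so that $\Phi(\tau)=O(H\max\{1,\sqrt D\})=O(H^2)$. We may assume $K\le2^H/32$. For $k>H/2$, the first term of (\ref{E:cover}) is then at most $1/2$. Multiply (\ref{E:cover}) by $\mu(v)$, sum over all vertices of height above $H/2$, and apply Lemma~\ref{L:width} to each slot. This gives
\[
\frac H4\le16\zeta K+\frac{128K}{\zeta D}.
\]
If $D>1$, the choice $\zeta=D^{-1/2}$ yields $K\ge H\sqrt D/576$. If $D\le1$, choose $\zeta=1$. Then no slot is wide, the last term can be dropped, and $K\ge H/64$.
\end{proof}

\section{Channels, Delay and Routing}\label{S:applications}

All statements in this section refer to the model of Sec.~\ref{S:model}. The lower bounds assume that $n$ is large, and they hold on the line.

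\subparagraph*{Frames and Static Channels}
We say that $K$ slots \emph{achieve} a rate vector $x$ if they serve $Kx$. Repeating them as a frame then gives average rates $x$. Equivalently, $x$ is obtained with no time scheduling at all, on $K$ channels of equal width with a static power assignment on each, provided that nodes can use the channels independently.

\begin{theorem}\label{T:frames}
There are constants $c,C>0$ such that the following hold, where $\gamma_K=\rho^{-1}\min\{1,K/\log^2n\}$.
\begin{itemize}
\item[(a)] If $K\ge C\log n$, then for every instance and every $x\in\cR$, $K$ slots achieve $c\gamma_Kx$.
\item[(b)] If $K\le cn$, then for some instance and some $x\in\cR$, $K$ slots do not achieve $C\gamma_Kx$.
\item[(c)] If $K\le c\log n$, then for every $\gamma>0$ there are an instance and an $x\in\cR$ such that $K$ slots do not achieve $\gamma x$.
\end{itemize}
\end{theorem}
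\begin{proof}
Let $\tau_K=\rho\gamma_KK=\min\{K,K^2/\log^2n\}$.

(a) The vector $b=c\gamma_KKx$ has $\rho T(b)\le c\tau_K$, and $\Phi(c\tau_K)\le(c+\sqrt c)K+\log n$. For small $c$ and large $C$, Thm.~\ref{T:upper} gives $K(b)\le K$.

(b) Apply Thm.~\ref{T:lower} with $\tau=C\tau_K$, which is at most $n$ if $c\le1/C$. The vector $x=\rho b/\tau$ lies in $\cR$, and $C\gamma_KKx=b$. Since $\Phi(\tau)\ge\sqrt C\,K$, we have $K(b)>K$ for large $C$.

(c) Argue as in (b), with $\tau=\min\{n,\rho\gamma K\}$, and use $\Phi(\tau)\ge\log n$.
\end{proof}

\subparagraph*{Throughput and Delay}
Let divisible data arrive over time at the senders of the links. The traffic is \emph{$(\gamma,K)$-bounded} if the arrivals of any $K$ consecutive slots form a vector in $\gamma K\cR$. In particular, constant arrivals $\gamma x$ with $x\in\cR$ are $(\gamma,K)$-bounded for every $K$.

\begin{theorem}\label{T:delay}
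Let $0<\gamma\le c/\rho$ and $Q=\log n+\rho\gamma\log^2n$. For some $K=O(Q)$, an online polynomial-time policy delivers all $(\gamma,K)$-bounded traffic with delay at most $2K$. Conversely, there are an instance and an $x\in\cR$ such that, under constant arrivals $\gamma x$, every policy delays some data by $\Omega(Q)$ slots.
\end{theorem}
\begin{proof}
Choose $K=O(Q)$ with $K\ge C\log n$ and $c\gamma_K\ge\gamma$. Collect the arrivals of each frame of $K$ slots, and serve them in the next frame by Thm.~\ref{T:frames}(a).

For the converse, let $K=\lfloor\epsilon Q\rfloor\ge\epsilon Q/2$ for a small constant $\epsilon>0$. Apply Thm.~\ref{T:lower} with $\tau=\rho\gamma K$, and let $x=\rho b/\tau\in\cR$. The arrivals of the first $K$ slots equal $b$. If no delay exceeded $K$, then $2K$ slots would serve $b$. But $\Phi(\tau)\ge\sqrt{\epsilon/2}\,Q$, so $K(b)>2\epsilon Q\ge2K$ when $\epsilon$ is small enough.
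\end{proof}

\subparagraph*{Routing, Scheduling and Rate Control}
In this problem, considered in~\cite{HT17}, the links are the edges of a multihop network with weighted source-destination pairs. The goal is a multicommodity flow of maximum weighted value whose vector of link flows lies in $\cR$.

\begin{theorem}\label{T:routing}
In polynomial time one can compute a flow whose value is an $\Omega(1/\rho)$ fraction of the optimum, together with $O(\log^2n)$ slots that achieve its link flows.
\end{theorem}
\begin{proof}
Maximize the value subject to flow conservation and to the condition that the vector $f$ of link flows has load at most $1$. This is a linear program of polynomial size. By Lemma~\ref{L:load}, any flow with link flows in $\cR$ becomes feasible after division by $O(\rho)$. By (\ref{E:main}), the demands $f\log^2n$ are served in $O(\log^2n)$ slots. These slots achieve a constant fraction of $f$.
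\end{proof}

\begin{thebibliography}{99}

\bibitem{EMPS06} A.~El~Gamal, J.~Mammen, B.~Prabhakar, and D.~Shah. Optimal throughput-delay scaling in wireless networks, part I: The fluid model. \emph{IEEE Trans. Inf. Theory}, 52(6), 2006.

\bibitem{Elb11} M.~Elberfeld, V.~Bafna, I.~Gamzu, A.~Medvedovsky, D.~Segev, D.~Silverbush, U.~Zwick, and R.~Sharan. On the approximability of reachability-preserving network orientations. \emph{Internet Mathematics}, 7(4):209--232, 2011.

\bibitem{EPT07} R.~Etkin, A.~Parekh, and D.~Tse. Spectrum sharing for unlicensed bands. \emph{IEEE J. Sel. Areas Commun.}, 25(3), 2007.

\bibitem{HT15} M.~M. Halld\'orsson and T.~Tonoyan. How well can graphs represent wireless interference? In \emph{STOC}, 2015. arXiv:1411.1263.

\bibitem{HT17} M.~M. Halld\'orsson and T.~Tonoyan. Universal framework for wireless scheduling problems. arXiv:1705.10104, 2017.

\bibitem{HT18} M.~M. Halld\'orsson and T.~Tonoyan. Effective wireless scheduling via hypergraph sketches. arXiv:1806.10964, 2018.

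\bibitem{Kes11} T.~Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. In \emph{SODA}, 2011. arXiv:1007.1611.

\bibitem{Kes12} T.~Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. In \emph{ESA}, 2012. arXiv:1205.1331.

\bibitem{LS05} U.~Lang and T.~Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. \emph{Int. Math. Res. Not.}, 2005.

\bibitem{LLE97} S.~T. Leutenegger, M.~A. Lopez, and J.~Edgington. STR: A simple and efficient algorithm for R-tree packing. In \emph{ICDE}, 1997.

\bibitem{STT11} D.~Shah, D.~N.~C. Tse, and J.~N. Tsitsiklis. Hardness of low delay network scheduling. \emph{IEEE Trans. Inf. Theory}, 57(12), 2011.

\bibitem{XY07} Y.~Xi and E.~M. Yeh. Distributed algorithms for spectrum allocation, power control, routing, and congestion control in wireless networks. arXiv:0704.3746, 2007.

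\bibitem{ZP11} Y.~Zhao and G.~J. Pottie. Optimal spectrum management in multiuser interference channels. arXiv:1102.3758, 2011.

\bibitem{ZGH15} B.~Zhuang, D.~Guo, and M.~L. Honig. Traffic-driven spectrum allocation in heterogeneous networks. \emph{IEEE J. Sel. Areas Commun.}, 2015. arXiv:1408.6011.

\end{thebibliography}

\appendix

\section{Omitted Proofs: Interference and Power}\label{A:interference}

\begin{proof}[Proof of Lemma~\ref{L:packing}]
Apply Lemma~\ref{L:bundle}(b) to balls around $s_j$ and $r_j$. For every $\lambda'\ge1$, the links with $l_i\ge r$ and $d(i,j)\le\lambda'r$ have weight $O(M\lambda'^m)$. The case $\lambda'=1$ is the first bound. In the second sum, the links with $2^k\lambda r\le d(i,j)<2^{k+1}\lambda r$ contribute $O(M(2^k\lambda)^{m-\alpha})$. Since $m<\alpha$, the sum over $k\ge0$ is geometric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sparse}]
Fix a power assignment $P$ of the schedule. Let $\sigma_i=\min\{\SIR_i(P),1\}$ and $\beta=6^\alpha$. Select each link $i$ independently with probability $\sigma_i/(2\beta)$. Give it power $Q_i=P_i/\sigma_i$ if it is selected, and $Q_i=0$ otherwise. Given that $i$ is selected, its expected interference is at most
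\[
\frac1{2\beta}\sum_{j\ne i}\frac{P_j}{d_{ji}^\alpha}\le\frac1{2\beta}\cdot\frac{Q_i}{l_i^\alpha}.
\]
Let $S$ be the set of links with $\SIR_i(Q)\ge\beta$. By Markov's inequality, and since $u(x)\le2\rho\min\{x,1\}$,
\[
\Pr[i\in S]\ge\frac{\sigma_i}{4\beta}\ge\frac{u(\SIR_i(P))}{8\beta\rho}.
\]

We show that $S$ is always sparse. For distinct $i,j\in S$, the SIR of $i$ gives $Q_i\ge\beta Q_j(l_i/d_{ji})^\alpha$. The SIR of $j$ then gives
\[
\frac1\beta\ge\sum_{i\in S\setminus\{j\}}\frac{Q_i}{Q_j}\left(\frac{l_j}{d_{ij}}\right)^\alpha\ge\beta\sum_{i\in S\setminus\{j\}}\left(\frac{l_il_j}{d_{ij}d_{ji}}\right)^\alpha .
\]
By the triangle inequality, one of $d_{ij},d_{ji}$ is at most $d(i,j)+\min\{l_i,l_j\}$, and both are at most $d(i,j)+l_i+l_j$. Hence $d_{ij}d_{ji}\le2(d(i,j)+l_i)(d(i,j)+l_j)$, and
\[
\sum_{i\in S\setminus\{j\}}\omega(i,j)\le2^\alpha\beta^{-2}\le16^{-\alpha}.
\]

If $P$ has duration $t$, distribute a weight of $8\beta\rho t$ over the sparse sets according to the distribution of $S$. Summing over the schedule proves the lemma.
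\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:power}]
Let $a_i=2y_il_i^\alpha$. For $i>j$, (G1) gives $l_i+d(i,j)\le3\min\{d_{ij},d_{ji}\}$. So for every $j$,
\begin{equation}\label{E:sums}
\sum_{i>j}\frac{a_i}{\min\{d_{ij},d_{ji}\}^\alpha}\le2\cdot3^\alpha\sum_{i>j}y_iw(i,j)\le\frac{4^{-\alpha}}{8Y}.
\end{equation}
Let $j,k$ be links, possibly equal, and let $i>\max\{j,k\}$. Then
\[
d_{jk}\le d_{ji}+l_i+d_{ik}\le3d_{ji}+d_{ik}\le4\max\{d_{ji},d_{ik}\}.
\]
Together with (\ref{E:sums}), this gives
\begin{equation}\label{E:twostep}
\sum_{i>\max\{j,k\}}\frac{a_i}{d_{ji}^\alpha d_{ik}^\alpha}\le\frac{4^\alpha}{d_{jk}^\alpha}\sum_{i>\max\{j,k\}}\left(\frac{a_i}{d_{ji}^\alpha}+\frac{a_i}{d_{ik}^\alpha}\right)\le\frac1{4Y\,d_{jk}^\alpha}.
\end{equation}

Fix $k$. Let $I^+=\nu+\sum_{j<k}P_j/d_{jk}^\alpha$ and $I^-=\sum_{i>k}P_i/d_{ik}^\alpha$. The signal of $k$ is $P_k/l_k^\alpha=2y_kI^+$. Substitute the definition of $P_i$ into $I^-$, and use (\ref{E:sums}) and (\ref{E:twostep}):
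\begin{align*}
I^-&=\nu\sum_{i>k}\frac{a_i}{d_{ik}^\alpha}+\sum_{j=1}^NP_j\sum_{i>\max\{j,k\}}\frac{a_i}{d_{ji}^\alpha d_{ik}^\alpha}
\le\frac1{4Y}\Big(\nu+\sum_{j=1}^N\frac{P_j}{d_{jk}^\alpha}\Big)\\
&=\frac{I^++2y_kI^++I^-}{4Y}\le\frac34I^++\frac14I^- .
\end{align*}
Thus $I^-\le I^+$, and $2y_kI^+/(I^++I^-)\ge y_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:good}]
Let $A$ be $M$-good, with $M\ge1$ a constant. The term $i=j$ of (G2) shows that $y_j\le M$. Let $\epsilon\le\epsilon_0/M$ be a small positive constant, and apply Lemma~\ref{L:power} with $Y=1$ and targets $\epsilon y_i\le1$. By (\ref{E:rate}), link $i$ gets rate at least $\epsilon y_i$, so $\lceil1/\epsilon\rceil$ slots suffice.

Let $p=\nu\max_il_i^\alpha$. We show by induction that $P_i\le4\epsilon y_ip$, which is at most $p$. By (G1) and Lemma~\ref{L:packing} with $r=l_i$ and $\lambda=1$, we have $\sum_{j<i}y_j(l_i/d_{ji})^\alpha=O(M)$. Hence
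\[
P_i\le2\epsilon y_i\big(p+4\epsilon p\cdot O(M)\big)\le4\epsilon y_ip
\]
when $\epsilon$ is small enough.
\end{proof}

\section{Omitted Proofs: The Clusters}\label{A:clusters}

\begin{proof}[Proof of Lemma~\ref{L:clusters}]
For each of the at most $4n$ levels $t$ in use, choose a maximal set $N_t$ of nodes with mutual distances greater than $8^t$. Each point of $N_t$ has $O(1)$ others within distance $8^{t+1}$. So a greedy coloring with $O(1)$ colors puts points of the same color more than $8^{t+1}$ apart.

For each link $i$ and each $a\in\{0,1,2,3\}$, choose a center $p_i^a\in N_{t_i^a}$ within distance $8^{t_i^a}$ of $s_i$. The class of $i$ is given by the colors of $p_i^0,\dots,p_i^3$ and the residues of $k_i^1,k_i^2,k_i^3$ modulo $4$. There are $O(1)$ classes; fix one. Since $t_i^a\equiv a\pmod4$, all its centers of a given level have the same color.

For each pair $(p,t)=(p_i^a,t_i^a)$ that occurs in the class, we define one cluster, in increasing order of $t$. Its \emph{core} is the set of nodes within distance $3\cdot8^t$ of $p$. The cluster is the union of the core and all clusters of lower level that meet the core.

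(C1) By induction, clusters of lower level have diameter at most $8\cdot8^{t-1}=8^t$. So the new cluster lies within distance $4\cdot8^t$ of $p$, and clusters of level $t$ with different centers are disjoint. Suppose that a cluster $W$ of lower level meets the new cluster. If $W$ meets the core, it is included. Otherwise it meets a lower-level cluster $W'$ that meets the core. By induction, one of $W,W'$ contains the other. Since $W$ misses the core, $W\subseteq W'$, so $W$ is again included.

(C2) Let $t=t_i^a$. Since $l_i\le8^t$, a node within distance $8^t$ of $s_i$ or $r_i$ is within distance $3\cdot8^t$ of $p_i^a$.

(C3) If $t_i^a<t_j^a$, then $k_j^a\ge k_i^a+4$, because the residues agree. We have $t_j^0>q_a(k_j^a-1)$, and both sides are multiples of $4$. Hence
\[
t_j^0\ge q_a(k_i^a+3)+4=t_i^a-a+2q_a+4\ge t_i^a+9 .
\]
So $l_j>8^{t_i^a+5}$, while the diameter of $C_i^a$ is at most $8^{t_i^a+1}$.
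\end{proof}

\end{document}
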